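# Sound and Complete Inverse Entailment with a Bottom Set of Optimal Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Muggleton proved that Inverse Entailment (IE) with an enlarged bottom set is complete for Horn background theories. That form of IE is unsound, and he asked whether it extends to arbitrary clausal theories. Later methods are sound and complete, but must search among bridge theories. We show that one explicit bottom set suffices. For any clausal theory $B$ and clause $E$ with $B\not\models E$, a hypothesis clause $H$ satisfies $B\cup H\models E$ if and only if it subsumes the *conditional bottom set*, which is obtained by admitting if-then-else terms into the original definition of IE. When $B$ and $H$ are Horn, decision lists with $t$ branches capture exactly those $H$ which prove $E$ using at most $t$ ground instances. In a function-free language with $p$ predicates, maximum arity $k$ and $c$ constants, this part of the bottom set has at most $p^2n(n-1)\cdots(n-t+2)\,n^t$ literals, where $n=c^k$ and $t\le n$. Taking $t=n$ captures every Horn explanation. For $p\ge5$, $c\ge3$, $k\ge2$ and $2\le t\le n$, the bound is worst-case optimal among sound bottom sets to within an absolute constant factor. If either $B$ or $H$ may be non-Horn, the worst-case size of a sound and complete bottom set is doubly exponential in $n$, for fixed $p$ in the same range.

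## 1 Introduction

IE [6] looks for hypotheses among the clauses which subsume a single bottom set. Yamamoto [12] showed that the original bottom set misses some correct hypotheses. Muggleton [7] enlarged it and obtained completeness for Horn background theories. His theorem holds in one direction only, since some clauses which subsume the enlarged set fail to explain the example. He left the non-Horn case open.

Furukawa [1] extended the computation of the most specific hypothesis for definite programs and ground atomic examples. Residue hypotheses [13] and CF-induction [5] are sound and complete for full clausal theories, and Yamamoto, Inoue and Iwanuma [14] reduced the generalisation step to inverse subsumption. These three methods start from an intermediate, or bridge, theory. Their completeness means that each hypothesis is reached from *some* choice of that theory.

This paper removes the choice. It defines one bottom set whose subsumers are exactly the correct hypotheses, for arbitrary clausal $B$ (Theorem 1). For Horn $B$ and Horn hypotheses the set has levels, and level $t$ captures exactly the hypotheses which need at most $t$ ground instances (Theorem 2). In the function-free case each fixed level has size polynomial in the number of ground atoms. Apart from small values of the parameters, the size bound is optimal up to a constant factor (Theorem 3). It fails by an exponential if either Horn assumption is dropped (Theorem 4).

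The closest earlier constructions have no background theory. They are the self-saturations of Muggleton and Page [8] and the expansions of Idestam-Almquist [4], which combine case splitting with Plotkin's least generalisation [10]. For empty $B$ and function-free $E$, a finite sound and complete bottom set is essentially given by [4, Theorem 13]; see also [9]. The bare existence of an infinite one is easy for any $B$: take the union of all correct hypotheses, standardised apart (compare [4, Lemma 12]). Merging the instances in Herbrand's theorem by definition by cases is a standard idea in proof theory [2]. The contribution here is a direct definition relative to any $B$, the exact hierarchy for Horn clauses, and the matching size bounds.

Section 2 fixes notation and introduces conditional terms. Section 3 defines the bottom set, bounds its cardinality and applies it to Yamamoto's example. Soundness and completeness are proved in Section 4, and the lower bounds in Section 5. Section 6 collects the results and states an open problem.

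## 2 Preliminaries

Standard logic programming terminology is used, as in [7].

### 2.1 Clauses and explanations

A clause is a finite set of literals and a clausal theory is a finite set of clauses. A Horn clause is either *definite* (one positive literal) or a *goal* (none). A clause $H$ *subsumes* a possibly infinite set of literals $D$, written $H\succeq D$, if $H\theta\subseteq D$ for some substitution $\theta$.

Throughout, $B$ is a clausal theory and $E$ is a clause with $B\not\models E$. The theory $\overline E$ consists of the complements of the literals of $E$, with new Skolem constants in place of the variables. Thus $F=B\cup\overline E$ is satisfiable.

Fix a language $\mathcal L$ without equality, with finitely many symbols and at least one constant. It contains the symbols of $F$ and may contain others. A *hypothesis* is a clause of $\mathcal L$ without the Skolem constants of $\overline E$.

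**Definition 1. Explanation and degree.** *A hypothesis $H$ explains $E$ if $B\cup H\models E$, or equivalently if $F\cup H$ is unsatisfiable. The degree of an explanation $H$ is the least number of ground instances of $H$ which are unsatisfiable together with $F$.*

By Herbrand's theorem every explanation has finite degree.

**Definition 2. Sound and complete sets.** *A set $D$ of literals of $\mathcal L$ is sound if every hypothesis which subsumes $D$ explains $E$. It is complete for a class of hypotheses if every explanation in the class subsumes $D$.*

### 2.2 Herbrand models

Let $\mathcal I$ be the set of Herbrand interpretations of $\mathcal L$, viewed as sets of ground atoms. Let $\mathcal M(T)\subseteq\mathcal I$ be the set of Herbrand models of a theory $T$. A clausal theory is satisfiable exactly when it has a Herbrand model. A satisfiable Horn theory $T$ has a least Herbrand model $M(T)$ [7, Corollary 1].

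The language is *function-free* if it has no function symbols of positive arity. In that case $p$ is its number of predicates, $k$ their maximum arity, $c$ its number of constants, and $n=c^k$. Each predicate then has at most $n$ ground atoms. We write $(n)_j=n(n-1)\cdots(n-j+1)$, with $(n)_0=1$.

### 2.3 Conditional terms

A function on $\mathcal I$ is *finitely determined* if there is a finite set $A$ of ground atoms such that its value at $M$ depends only on $M\cap A$.

**Definition 3. Conditional term.** *A conditional term is a finitely determined function $\tau$ from $\mathcal I$ to the ground terms. It is mixed if its values do not all have the same outermost symbol.*

Take a distinct variable $v_\tau$ for each mixed $\tau$, and let $V$ be the set of these variables. A *$V$-term* or *$V$-literal* is a term or literal whose variables all lie in $V$. For $M\in\mathcal I$, let $\varepsilon_M$ be the ground substitution which sends each $v_\tau$ to $\tau(M)$.

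**Lemma 1. Representation.** *For each conditional term $\tau$ there is exactly one $V$-term $w$ such that $w\varepsilon_M=\tau(M)$ for all $M\in\mathcal I$.*

**Proof.** Use induction on the size of $\tau(\emptyset)$. If $\tau$ is mixed, then $w$ cannot begin with a function symbol or be a constant, and $v_\tau$ is the only variable with the required values.

Otherwise $\tau(M)=f(\tau_1(M),\dots,\tau_r(M))$ for a fixed symbol $f$ of arity $r\ge0$ and conditional terms $\tau_i$. Now $w$ cannot be a variable, since variables represent mixed terms. So $w$ is suitable exactly when $w=f(w_1,\dots,w_r)$ and each $w_i$ represents $\tau_i$. These $w_i$ exist and are unique by induction. ∎

A *selector of width $j$* is a finitely determined function $\sigma:\mathcal I\to\{1,\dots,j\}$. Let $l_1,\dots,l_j$ be ground literals with the same sign and predicate. Applying Lemma 1 to each argument gives a unique $V$-literal $[\sigma;l_1,\dots,l_j]$ such that

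$$[\sigma;l_1,\dots,l_j]\,\varepsilon_M=l_{\sigma(M)}\qquad\text{for all }M\in\mathcal I.$$

**Definition 4. List selector.** *Let $a_1,\dots,a_{j-1}$ be distinct ground atoms with a common predicate. Their list selector has width $j$. It maps $M$ to the least $i<j$ with $a_i\notin M$, and to $j$ if there is no such $i$.*

List selectors are a special case of Rivest's decision lists [11].

## 3 IE and the conditional bottom set

The original bottom set consists of the ground literals which are false in every model of $F$. The following definition applies the same test to $V$-literals.

**Definition 5. Conditional bottom set.**

$$\mathrm{CBOT}(B,E)=\{\,l\mid l\text{ is a }V\text{-literal and }l\varepsilon_M\text{ is false in }M\text{ for all }M\in\mathcal M(F)\,\}.$$

*For a selector $\sigma$, the set $\mathrm{CBOT}[\sigma]$ consists of the members of the form $[\sigma;l_1,\dots,l_j]$. For $t\ge1$, the set $\mathrm{CBOT}_t$ is the union of the sets $\mathrm{CBOT}[\sigma]$ over all list selectors of width at most $t$.*

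The arguments $B,E$ will usually be omitted. The variables of $V$ are ordinary variables, so CBOT is an ordinary set of literals. Its first level $\mathrm{CBOT}_1$ is the original bottom set.

*Remark 1.* **Construction.** Suppose $\sigma$ is determined by the finite set $A$. Then $[\sigma;l_1,\dots,l_j]$ is in CBOT exactly when, for each truth assignment to $A$, the theory $F$ is unsatisfiable together with that assignment and the literal it selects. So CBOT is recursively enumerable, and it is computable when $\mathcal L$ is function-free.

For the list selector of $a_1,\dots,a_{j-1}$, the condition is that

$$F\cup\{a_1,\dots,a_{i-1},\neg a_i,l_i\}$$

is unsatisfiable for each $i\le j$, where $\neg a_i$ is omitted for $i=j$. If $B$ is Horn, these are Horn satisfiability tests.

*Remark 2.* **Cardinality (function-free case).**

1. If $\sigma$ has width $j$, then $|\mathrm{CBOT}[\sigma]|\le pn^j$.
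2. $|\mathrm{CBOT}|\le p\,n^{2^{pn}}$.
3. If $1\le t\le n$, then $|\mathrm{CBOT}_t|\le p^2(n)_{t-1}\,n^t$.

**Proof.** There are at most $pn^j$ atoms of the form $[\sigma;l_1,\dots,l_j]$. No atom occurs in CBOT with both signs, because $F$ has a model. This proves 1.

For 2, apply 1 to a selector which gives a different index to each of the at most $2^{pn}$ interpretations. Every $V$-literal can be written with this selector.

For 3, suppose $\sigma'$ is obtained by appending an atom to the list of $\sigma$. Then $[\sigma;l_1,\dots,l_j]=[\sigma';l_1,\dots,l_j,l_j]$, so $\mathrm{CBOT}[\sigma]\subseteq\mathrm{CBOT}[\sigma']$. For a predicate with $n'\le n$ atoms, it therefore suffices to consider lists of length $\min(t-1,n')$. There are at most $(n)_{t-1}$ of these, and each contributes at most $pn^t$ literals. ∎

Suppose $\mathcal L$ is function-free, $B$ is Horn, and $t$, $k$ and the number of variables in each clause of $B$ are bounded by constants. Then $F$ has polynomially many ground instances, and Remarks 1 and 2 give a polynomial-time construction of $\mathrm{CBOT}_t$.

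*Example 1.* **Yamamoto's example [12].** Let

$$B=\{\,even(0)\leftarrow,\quad even(s(x))\leftarrow odd(x)\,\},\qquad E=odd(s^3(0)).$$

The clause $H=odd(s(x))\leftarrow even(x)$ explains $E$. It does not subsume $\mathrm{CBOT}_1=\{odd(s^3(0)),\neg even(0)\}$.

Let $\tau(M)$ be $0$ if $odd(s(0))\notin M$, and $s^2(0)$ otherwise. Take any $M\in\mathcal M(F)$. In the first case $even(0)$ is true in $M$ and $odd(s(0))$ is false. In the second case $even(s^2(0))$ is true and $odd(s^3(0))$ is false. Hence

$$\{\,odd(s(v_\tau)),\ \neg even(v_\tau)\,\}\subseteq\mathrm{CBOT}_2,$$

and $H\succeq\mathrm{CBOT}_2$.

## 4 Soundness and completeness

### 4.1 Arbitrary clausal theories

**Lemma 2. Merging instances.** *Let $\theta_1,\dots,\theta_j$ be substitutions which ground $H$, and let $\sigma$ be a selector of width $j$. If $H\theta_{\sigma(M)}$ is false in $M$ for all $M\in\mathcal M(F)$, then $H\succeq\mathrm{CBOT}[\sigma]$.*

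**Proof.** For each variable $x$ of $H$, let $x\theta$ be the $V$-term which represents the conditional term $M\mapsto x\theta_{\sigma(M)}$. For $L\in H$ we have $L\theta\varepsilon_M=L\theta_{\sigma(M)}$ for all $M\in\mathcal I$. Hence $L\theta=[\sigma;L\theta_1,\dots,L\theta_j]$, and this literal is in CBOT by assumption. ∎

**Theorem 1. Soundness and completeness of IE.** *Let $B$ be any clausal theory and $E$ any clause with $B\not\models E$. A hypothesis $H$ satisfies $B\cup H\models E$ if and only if $H\succeq\mathrm{CBOT}(B,E)$.*

**Proof.** Suppose $H\theta\subseteq\mathrm{CBOT}$. For each $M\in\mathcal M(F)$, the ground instance $H\theta\varepsilon_M$ is false in $M$. So $F\cup H$ has no Herbrand model, and $H$ explains $E$.

Conversely, suppose that $F$ is unsatisfiable together with the ground instances $H\theta_1,\dots,H\theta_t$. Let $\sigma(M)$ be the least $i<t$ for which $H\theta_i$ is false in $M$, or $t$ if there is none. This is a selector. Every $M\in\mathcal M(F)$ falsifies one of the instances, and therefore falsifies $H\theta_{\sigma(M)}$. Lemma 2 now applies. ∎

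In the function-free case the selector in this proof is specified by $t-1$ ground clauses. So for arbitrary $B$ there is a sound set which is complete for explanations of degree at most $t$ and has size at most

$$4^{pn(t-1)}\,p\,n^t. \tag{1}$$

The theorem of [7] is recovered by evaluating CBOT at a single model.

**Corollary 1. Enlarged bottom sets.** *Let $B$ be any clausal theory and $M$ any Herbrand model of $F$. Every explanation subsumes the set $\mathrm{BOT}_M$ of ground literals which are false in $M$. If $\mathcal L$ is function-free, then $|\mathrm{BOT}_M|\le pn$.*

**Proof.** By definition $\mathrm{CBOT}\,\varepsilon_M\subseteq\mathrm{BOT}_M$. The latter set contains one literal for each ground atom. ∎

When $B$ is Horn, $\mathcal L$ is the language of $F$ and $M=M(F)$, this is Muggleton's enlarged bottom set. Thus completeness alone extends to non-Horn theories at no cost in size. It is soundness that requires the conditional terms.

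Theories with several clauses, which are treated in [5, 13, 14], can be handled by tagging. For a literal $l$, let $l^j(z)$ be obtained by replacing its predicate $P$ by a new predicate $P^j$ and appending the argument $z$. For a set of hypotheses $T=\{H_1,\dots,H_m\}$ and a new variable $z$, put

$$T^\sharp=\{\,l^j(z)\mid j\le m,\ l\in H_j\,\}.$$

Take a new variable $z_\sigma$ for each selector $\sigma$ of width $m$. Let $\mathrm{CBOT}^m$ consist of all $l^j(z_\sigma)$ such that $l$ is a $V$-literal and $l\varepsilon_M$ is false in $M$ whenever $M\in\mathcal M(F)$ and $\sigma(M)=j$.

**Corollary 2. Hypothesis theories.** *$B\cup T\models E$ if and only if $T^\sharp\succeq\mathrm{CBOT}^m$.*

**Proof.** If $T^\sharp$ is empty, then $T$ contains the empty clause and both sides hold. Otherwise, suppose $T^\sharp\theta\subseteq\mathrm{CBOT}^m$. Then $z\theta=z_\sigma$ for some $\sigma$, and each $M\in\mathcal M(F)$ falsifies $H_{\sigma(M)}\theta\varepsilon_M$. So $B\cup T\models E$.

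Conversely, let $H_{j_1}\theta_1,\dots,H_{j_t}\theta_t$ be unsatisfiable with $F$, where each $\theta_i$ grounds all of $T$. Let $\iota(M)$ be the index of the first of these instances which is false in $M$, or $t$ if there is none. Put $\sigma(M)=j_{\iota(M)}$. Map $z$ to $z_\sigma$, and map each other variable $x$ to the $V$-term for $M\mapsto x\theta_{\iota(M)}$. This maps $T^\sharp$ into $\mathrm{CBOT}^m$. ∎

### 4.2 Horn theories

For Horn clauses, list selectors are enough.

**Lemma 3. Chains.** *Let $B$ be Horn and $H$ definite. Let $\Gamma$ be a set of ground instances of $H$ with at most $t$ distinct heads, such that every $M\in\mathcal M(F)$ falsifies a member of $\Gamma$. Then there are $j\le t$ and $G_1,\dots,G_j\in\Gamma$ with distinct heads $a_1,\dots,a_j$ such that every $M\in\mathcal M(F)$ falsifies $G_{\sigma(M)}$, where $\sigma$ is the list selector of $a_1,\dots,a_{j-1}$.*

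**Proof.** Put $F_0=F$. As long as the Horn theory $F_{i-1}$ is satisfiable, its least model is a model of $F$. Choose $G_i\in\Gamma$ which is false in $M(F_{i-1})$, let $a_i$ be its head, and put $F_i=F_{i-1}\cup\{a_i\}$.

The model $M(F_{i-1})$ contains $a_1,\dots,a_{i-1}$ but not $a_i$. So the heads are distinct, and $F_j$ is unsatisfiable for some $j$ with $1\le j\le t$.

Let $M\in\mathcal M(F)$. Since $F_j$ is unsatisfiable, there is a least $i\le j$ with $a_i\notin M$, and $i=\sigma(M)$. Now $M$ is a model of $F_{i-1}$, so it includes $M(F_{i-1})$, which contains the body atoms of $G_i$. Hence $G_i$ is false in $M$. ∎

**Theorem 2. Exact levels for Horn clauses.** *Let $B$ be a Horn theory, $E$ a clause with $B\not\models E$, $H$ a Horn hypothesis and $t\ge1$. Then $H\succeq\mathrm{CBOT}_t(B,E)$ if and only if $H$ is an explanation of degree at most $t$.*

*If $\mathcal L$ is function-free, then $H$ explains $E$ if and only if $H\succeq\mathrm{CBOT}_n(B,E)$, and this set has at most $p^2\,n!\,n^n$ literals.*

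**Proof.** Suppose first that $H$ is a goal. If it explains $E$, then some ground instance is false in $M(F)$, and hence in every Herbrand model of $F$. So $H$ has degree 1 and subsumes $\mathrm{CBOT}_1$. If instead we are given $H\succeq\mathrm{CBOT}_t$, then $H$ explains $E$ by Theorem 1, and so again has degree 1.

Now let $H$ be definite. If it is an explanation of degree at most $t$, apply Lemma 3 to a set of at most $t$ instances witnessing this. Lemma 2 then gives $H\succeq\mathrm{CBOT}[\sigma]\subseteq\mathrm{CBOT}_t$.

Conversely, suppose $H\theta\subseteq\mathrm{CBOT}_t$, and put $\Gamma=\{H\theta\varepsilon_M\mid M\in\mathcal M(F)\}$. Every $M\in\mathcal M(F)$ falsifies a member of $\Gamma$. The head of $H\theta$ has the form $[\sigma;l_1,\dots,l_j]$ with $j\le t$, so $\Gamma$ has at most $t$ distinct heads. Lemma 3 gives at most $t$ instances of $H$ which are unsatisfiable with $F$.

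In the function-free case, all the ground instances of a definite clause together have at most $n$ distinct heads. By Lemma 3, every Horn explanation therefore has degree at most $n$. The size bound is Remark 2 with $t=n$. ∎

## 5 Optimality

The lower bounds in this section apply to every sound set of literals, however it is constructed.

### 5.1 A counting lemma

Let $\mathcal L$ be function-free, with a set $C$ of $c\ge3$ constants, one of which is $0$. It has a binary predicate $d$, and its other predicates have arity $k\ge2$. These include $r_1,\dots,r_u$ for some $u\ge1$.

The example is always the ground atom $E=d(0,0)$. The background theory always includes the set of facts

$$B_0=\{\,d(a,b)\mid a,b\in C,\ a\ne b\,\}\ \cup\ \{\,r_h(w)\mid h\le u,\ w\in C^k\,\}.$$

Call a Herbrand model of $F$ *standard* if its $d$-atoms are exactly those of $B_0$.

Let $I$ be a finite non-empty set. Call $y,z\in C^I$ *apart* if $y(i)\ne z(i)$ for all $i\in I$. The next lemma is a known fact about colourings of products of complete graphs (Greenwell and Lovász [3]). A proof is included for convenience.

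**Lemma 4. Projections.** *Suppose $f:C^I\to C$ maps each constant function to its value, and $f(y)\ne f(z)$ whenever $y$ and $z$ are apart. Then there is $i\in I$ such that $f(y)=y(i)$ for all $y$.*

**Proof.** First, $f(y)$ is one of the values of $y$. Otherwise $y$ would be apart from the constant function with value $f(y)$.

For $J\subseteq I$ and $a\ne b$, let $(a|b)_J$ be the function equal to $a$ on $J$ and to $b$ elsewhere. Say that $J$ *wins* for $(a,b)$ if $f((a|b)_J)=a$. For any $b'\ne a$, the function $(b'|a)_J$ is apart from $(a|b)_J$. So if $J$ wins for $(a,b)$, it wins for $(b',a)$. At most two such steps lead from any pair to any other. Hence winning does not depend on the pair, and exactly one of $J$ and $I\setminus J$ wins.

If $f(y)=a$, then $J=y^{-1}(a)$ wins, because $(b|a)_J$ is apart from $y$.

Take a minimal winning set $J$. It is non-empty. Suppose it splits into two non-empty parts, and let $y$ take three different values on these parts and on $I\setminus J$. By the previous paragraph one of these three sets wins, which is impossible. So $J=\{i\}$ for some $i$.

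Finally, suppose $f(y)=a\ne y(i)$, and let $J'=y^{-1}(a)$. Choose $b,b'$ so that $a,b,b'$ are distinct. Then $(a|b)_{J'}$ and $(a|b')_{\{i\}}$ are apart, yet $f$ maps both to $a$. This is a contradiction. ∎

For $y\in C^I$, let $x_y$ be the value of $y$ if $y$ is constant, and a new variable otherwise. Let $\rho_i$ be the substitution with $x_y\rho_i=y(i)$. Given ground literals $(l_i)_{i\in I}$ with a common sign and predicate, write $\langle l_i\rangle_{i\in I}$ for the literal over the terms $x_y$ which each $\rho_i$ maps to $l_i$. Put

$$\Phi_I=\{\,\neg\langle b_i\rangle_{i\in I}\mid\text{the }b_i\text{ lie in }B_0\text{ and have a common predicate}\,\}.$$

Each $\Phi_I\rho_i$ is false in every model of $B_0$. Conversely:

> (P) A ground substitution $\eta$ which makes $\Phi_I$ false in a standard model agrees with some $\rho_i$ on all the terms $x_y$.

Indeed, $\Phi_I$ contains $\neg d(x_y,x_z)$ whenever $y$ and $z$ are apart. So Lemma 4 applies to $f(y)=x_y\eta$.

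Let $\mathcal N$ be a set of standard models. Call a hypothesis $H\supseteq\Phi_I$ over the terms $x_y$ *rigid on $\mathcal N$* if, for each $M\in\mathcal N$, there is exactly one index $i=i_H(M)$ for which $H\rho_i$ is false in $M$. The *trace* of a literal $L$ of $H$ is the function $M\mapsto L\rho_{i_H(M)}$ on $\mathcal N$.

**Lemma 5. Counting traces.** *Let $D$ be a finite sound set which is subsumed by each member of a family of hypotheses rigid on $\mathcal N$. Then $|D|$ is at least the number of distinct traces of literals of these hypotheses.*

**Proof.** Since $E$ is ground, $D$ is itself a hypothesis. It subsumes itself, so it explains $E$. For each $M\in\mathcal N$, fix a ground substitution $\eta_M$ which makes $D$ false in $M$.

Let $H$ be in the family, with $H\varphi\subseteq D$. Then $H\varphi\eta_M$ is false in $M$. By (P) and rigidity, $\varphi\eta_M$ agrees with $\rho_{i_H(M)}$. So the trace of $L\in H$ is $M\mapsto(L\varphi)\eta_M$, which is determined by the element $L\varphi$ of $D$. ∎

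### 5.2 Horn theories

**Theorem 3. Optimality for Horn clauses.** *Let $p\ge5$, $c\ge3$, $k\ge2$ and $2\le t\le n=c^k$. There are a function-free language with these parameters, a definite program $B$ and a ground atom $E$ with $B\not\models E$ for which the following hold. Let $D$ be complete for definite explanations of degree at most $t$.*

*(a) If $D$ is sound, then*

$$|D|\ \ge\ \frac{1}{174}\,p^2\,(n)_{t-1}\,n^t.$$

*(b) If it is assumed only that every definite clause subsuming $D$ explains $E$, then*

$$|D|\ \ge\ \frac1{64}\,p^2\,(n)_{t-1}\,(n)_t.$$

**Proof.** We may assume that $D$ is finite. Let $u=\lfloor(p-1)/4\rfloor$, so that $u\ge p/8$. Use the predicates $d$ and $r_g,q_g,q'_g,q''_g$ for $g\le u$. Fix distinct tuples $\alpha,\beta\in C^k$. For $a=q_g(w)$, write $a'=q'_g(w)$ and $a''=q''_g(w)$.

The program $B$ consists of $B_0$ and, for each $g\le u$, the clauses

$$q'_g(\alpha)\leftarrow,\qquad q''_g(\beta)\leftarrow,\qquad q'_g(\bar x)\leftarrow q_g(\bar x),\qquad q''_g(\bar x)\leftarrow q_g(\bar x),$$

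$$E\leftarrow a_1,\dots,a_t\qquad\text{for all distinct ground }q_g\text{-atoms }a_1,\dots,a_t.$$

Call a ground atom a *$q$-atom* if its predicate is one of the $q_g$. For a set $S$ of fewer than $t$ $q$-atoms, put $M_S=M(B\cup S)$. This consists of the facts of $B$ and the atoms $a,a',a''$ for $a\in S$. It is a standard model of $F$. Since $\alpha\ne\beta$, both $a'$ and $a''$ lie in $M_S$ exactly when $a\in S$. Let $\mathcal N$ be the set of all the $M_S$.

*The hypotheses.* Let $I=\{1,\dots,t\}$. For a sequence $\pi=(a_1,\dots,a_t)$ of distinct $q_g$-atoms, define a definite clause $H_\pi$ as follows. Its head is $\langle a_1,\dots,a_t\rangle$. Its negative literals are those of $\Phi_I$ and, for $1\le m<t$,

$$\neg\langle\underbrace{q'_g(\alpha),\dots,q'_g(\alpha)}_{m},a'_m,\dots,a'_m\rangle,\qquad\neg\langle\underbrace{q''_g(\beta),\dots,q''_g(\beta)}_{m},a''_m,\dots,a''_m\rangle.$$

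Thus $H_\pi\rho_i$ has head $a_i$, and its body consists of facts of $B$ together with $a'_m,a''_m$ for $m<i$.

Every model of $F$ omits some $a_i$, and it falsifies $H_\pi\rho_i$ for the least such $i$. So $H_\pi$ is an explanation of degree at most $t$, and there is a substitution $\varphi_\pi$ with $H_\pi\varphi_\pi\subseteq D$. Moreover,

$$\text{the body of }H_\pi\rho_i\text{ is true in }M_S\iff a_1,\dots,a_{i-1}\in S. \tag{2}$$

Hence $H_\pi$ is rigid on $\mathcal N$, and $i_{H_\pi}(M_S)$ is the least $i$ with $a_i\notin S$.

There are $u\,(n)_{t-1}$ possible prefixes $(a_1,\dots,a_{t-1})$. For each prefix fix one completion $\pi$. For $h\le u$ and $w_1,\dots,w_t\in C^k$, the clause $H_\pi$ contains the literal

$$L=\neg\langle r_h(w_1),\dots,r_h(w_t)\rangle.$$

*Part (a).* Consider the choices with $w_m\ne w_{m+1}$ for all $m<t$. Let $f(S)$ be the value of the trace of $L$ at $M_S$. We show that $f$ determines the choice.

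The value $f(\emptyset)$ gives $h$ and $w_1$. Suppose $m<t$ and $S=\{a_1,\dots,a_{m-1}\}$ is known. Then $a_m$ is the only $q$-atom $a$ with $f(S\cup\{a\})\ne f(S)$, and $f(S\cup\{a_m\})$ gives $w_{m+1}$. So $f$ determines the prefix, $h$, and all the $w_i$.

By Lemma 5 and the inequality $(1-1/n)^{n-1}\ge1/e$,

$$|D|\ \ge\ u^2\,(n)_{t-1}\,n(n-1)^{t-1}\ \ge\ \frac{p^2}{64e}\,(n)_{t-1}\,n^t.$$

Finally, $64e<174$.

*Part (b).* Consider the choices with $w_1,\dots,w_t$ all distinct. There are $u^2(n)_{t-1}(n)_t$ of them, and it suffices to show that they give distinct literals $L\varphi_\pi$ of $D$. Suppose $L\varphi_\pi=\tilde L\varphi_{\tilde\pi}$, where tildes mark a second choice. Clearly $h=\tilde h$.

Let $K\subseteq D$ be the definite clause formed by the head of $H_\pi\varphi_\pi$ and all the negative literals of $D$. By assumption $K$ explains $E$. We prove by induction on $m\le t$ that

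$$w_m=\tilde w_m\quad\text{and}\quad\{a_1,\dots,a_{m-1}\}=\{\tilde a_1,\dots,\tilde a_{m-1}\}.$$

Put $S=\{a_1,\dots,a_{m-1}\}$, and let $\eta$ make $K$ false in $M_S$. By (P) and rigidity, $\varphi_\pi\eta$ agrees with $\rho_m$. The substitution $\varphi_{\tilde\pi}\eta$ makes the body of $H_{\tilde\pi}$ true in $M_S$. By (P) and (2), it agrees with some $\rho_i$ for which $\tilde a_1,\dots,\tilde a_{i-1}\in S$. Hence $i\le m$ and $w_m=\tilde w_i$.

If $i<m$, the induction hypothesis gives $w_m=w_i$, which is false. So $i=m$, and both claims follow. The two choices are therefore the same. ∎

By Remark 2, part (a) shows that $\mathrm{CBOT}_t$ has optimal worst-case size to within a factor of 174. Since $(n)_t\ge(n/e)^t$, part (b) shows that requiring soundness only for Horn clauses can save at most a further factor $e^t$.

### 5.3 Non-Horn theories and hypotheses

**Theorem 4. Both Horn assumptions are needed.** *Let $p\ge4$, $c\ge3$ and $k\ge2$. For each statement below there are a function-free language with these parameters, a definite program $B$ and a ground atom $E$ with $B\not\models E$ for which it holds.*

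*(a) Every sound set which is complete for hypotheses with at most two positive literals has at least $n^{2^{\lfloor n/2\rfloor-1}}$ literals.*

*(b) Every sound set which is complete for explanations of degree at most 2 has at least $2^{\lfloor n/2\rfloor}-2$ literals.*

*If $B$ may contain one non-Horn clause, both bounds hold even when completeness is required only for the definite hypotheses in the stated class.*

**Proof.** Take $u=1$ and use the predicates $d,r_1,q,q^*$.

*Part (a).* Let $m=\lfloor n/2\rfloor-1$. Choose distinct ground $q$-atoms $a_\top$, $a_\bot$, and $a_j^0,a_j^1$ for $1\le j\le m$. Put

$$B=B_0\cup\{\,a_\top\leftarrow,\ \ E\leftarrow a_\bot\,\}.$$

Let $I$ be the set of binary strings of length at most $m$. For $s\in I$ put $S_s=\{a_j^{s_j}\mid j\le|s|\}$. The hypothesis $H$ consists of $\Phi_I$ and the following literals.

- For $\delta=0,1$, the positive literal $\langle h^\delta_s\rangle_{s\in I}$, where $h^\delta_s=a^\delta_{|s|+1}$ if $|s|<m$, and $h^\delta_s=a_\bot$ otherwise.
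- For $j\le m$, the negative literal $\neg\langle b_{j,s}\rangle_{s\in I}$, where $b_{j,s}=a_j^{s_j}$ if $j\le|s|$, and $b_{j,s}=a_\top$ otherwise.

Every $M\in\mathcal M(F)$ contains $a_\top$ and omits $a_\bot$. So $H\rho_s$ is false in $M$ exactly when $S_s\subseteq M$ and no proper extension $s'\in I$ of $s$ has $S_{s'}\subseteq M$. A longest $s$ with $S_s\subseteq M$ has this property. Hence $H$ explains $E$.

For $|s|=m$, the set $B_0\cup\{a_\top\}\cup S_s$ is a standard model, and $s$ is its only falsifying index. So $H$ is rigid on these $2^m$ models. The $r_1$-literals of $\Phi_I$ have $n^{2^m}$ distinct traces, and Lemma 5 applies.

*Part (b).* Let $m=\lfloor n/2\rfloor$, and choose distinct ground $q$-atoms $a_1,\dots,a_m,b_1,\dots,b_m$. Put

$$B=B_0\cup\{\,E\leftarrow a_j,b_{j'}\mid j\ne j'\,\}.$$

Let $I=\{1,2\}$. For each non-empty proper subset $J$ of $\{1,\dots,m\}$, put

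$$H_J=\Phi_I\cup\{\,\langle a_j,b_{j'}\rangle\mid j\in J,\ j'\notin J\,\}.$$

A model of $F$ satisfying both $H_J\rho_1$ and $H_J\rho_2$ would contain some $a_j$ with $j\in J$ and some $b_{j'}$ with $j'\notin J$. This is impossible, so $H_J$ is an explanation of degree at most 2.

In the standard model $B_0\cup\{a_j,b_j\}$, the only falsifying index is 2 if $j\in J$, and 1 otherwise. For fixed tuples $w_1\ne w_2$, the trace of $\neg\langle r_1(w_1),r_1(w_2)\rangle$ in $H_J$ therefore determines $J$. Lemma 5 gives the bound $2^m-2$.

*Definite hypotheses.* In either construction, add the clause $q(\bar x)\vee q^*(\bar x)$ to $B$. Turn each hypothesis $H$ into a definite clause $H^*$ by replacing every positive literal $q(\bar z)$ by $\neg q^*(\bar z)$ and adding the head $E$.

In any model of the new $F$, if $H\rho_i$ is false then so is $H^*\rho_i$. Hence $H^*$ is an explanation, of degree at most 2 in part (b).

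Extend each standard model used above by making $q^*$ the complement of $q$. The extended model is a standard model of the new $F$, and in it $H^*\rho_i$ and $H\rho_i$ have the same truth value. So rigidity and the traces of the $r_1$-literals are unchanged. ∎

## 6 Discussion

The enlarged bottom set of [7] achieved completeness for Horn theories by giving up soundness. Theorem 1 achieves both properties for every clausal background theory, with one bottom set and one subsumption test. Together with Corollary 1, it answers the question raised in [7].

For function-free languages with fixed $p\ge5$, and with $c\ge3$, $k\ge2$ and $n=c^k$, the worst-case size of a smallest sound bottom set which is complete for the indicated class is as follows.

| | Degree at most $t$ (fixed $t\ge2$) | Any degree |
|---|---|---|
| $B$ Horn and $H$ Horn | $\Theta(n^{2t-1})$ | $\Theta(n!\,n^n)$ |
| Either or both unrestricted | $2^{\Theta(n)}$ | $2^{2^{\Theta(n)}}$ |

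The first row follows from Remark 2 and Theorems 2 and 3. The second follows from Remark 2, bound (1) and Theorems 1 and 4. In the presence of function symbols, Theorem 1 and the first statement of Theorem 2 still hold, but the bottom sets may be infinite.

When soundness is required only for Horn clauses, the bounds of Remark 2 and Theorem 3(b) differ by a factor of at most $64e^t$. This is constant for fixed $t$. Whether a bottom set can exploit the gap when $t$ grows with $n$ remains open.
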